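# INVERTING HODGE DEPTH: RECOVERY OF TISSUE LAYERS FROM A DISTORTED COORDINATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layered tissue can be summarized by integrating its unit normals into a scalar *Hodge depth*. Integration discards the non-gradient part of the normal field, and the contours of the result need not be the layers. We show that the layers can nevertheless be recovered from the depth by convex optimization. For scalar weights, repeated Hodge solves recover the optimal contour-preserving coordinate and remove the geometric bias of integration. For planar normal fields that do not wind around holes, we determine how stable inversion is. With Lipschitz weights, it loses exactly one derivative. On spatial graphs of mesh size $h$ with rough edge weights, a depth known to energy error $\delta$ determines $\beta$-smooth normals to uniform error $\delta^{\beta/(\beta+2)}+h^{\beta/2}$. A finite convex program attains this rate, and neither term can be improved. Examples show that Hodge depth can reverse the layer order while its residual is nearly zero, and that anisotropic inversion can fail for winding fields and in three dimensions.

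## 1 INTRODUCTION

A depth coordinate should tell us which locations belong to the same layer. HodgeDepth (Anonymous, 2027) builds one by estimating unit normals to the layers and fitting a scalar potential to them. Its analysis identifies a limitation. When layer spacing varies along a layer, exact normals can produce distorted contours, and no relabeling of depth values corrects them. Its exact contour and ordering guarantees therefore assume *transnormality*, meaning that spacing is constant along each layer.

This distortion appears irreversible. Hodge integration is a projection with an infinite-dimensional kernel, and the discarded component is what separates the true normals from the fitted gradient. We study the corresponding inverse problem: *does Hodge depth still determine the layers it has distorted, and how accurately can they be read back from it?*

It does, because the input has unit length. If $n$ is a unit vector and $|m|\le1$, then $n\cdot(m-n)\le0$. A competing field with the same depth differs from $n$ by a circulation, and this inequality restricts which circulations are possible. For scalar weights, a classical calibration argument excludes all of them. Graph weights are anisotropic and change from vertex to vertex, so that argument does not apply to the implemented estimator. We instead show that the stream function of the circulation is nearly monotone along curves that cross the tissue. It is nearly zero at both ends, and hence small throughout.

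Our contributions are:

- **Removal of geometric bias.** We recover the optimal contour-preserving coordinate from Hodge depth and the weights, without transnormality (Theorem 1).
- **Sharp stability of inversion.** We prove matching upper and lower bounds in the continuum (Theorem 2) and on finite graphs (Theorem 3). The graph theorem is the main result. It applies to the trapezoidal estimator with its realized weights and requires no continuum limit.
- **Limits of the phenomenon.** We show how severe the distortion can be, and construct distinct layer systems with identical depths outside our hypotheses.

## 2 RELATED WORK

**Integration of directions.** Least-squares integration of edge flows underlies HodgeRank (Jiang et al., 2011), and the heat method integrates a normalized gradient (Crane et al., 2013). Anonymous (2027) bounds depth error in terms of direction error. Corollary 10 there contains a geometric bias term that persists at zero noise. We remove that term by decoding, and bound direction error in terms of depth error.

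**Calibration and least-gradient stability.** The unit normal of a foliation calibrates its leaves (Bombieri et al., 1969), and a single dual field determines the level sets in Neumann least-gradient problems (Moradifam, 2017). Theorem 1(i) applies this known argument. Our iteration is a dual projection method of the kind used for total variation (Chambolle, 2004).

The closest quantitative result we know is Theorem 2.6 of Moradifam & Orozco-Fernandez (2026). For scalar weights and Dirichlet data in any dimension, it bounds the $L^1$ change in direction by the square root of the uniform change in prescribed curvature. Montalto & Stefanov (2013) combine transport estimates and interpolation to obtain local Hölder stability for a related conductivity problem. We use both of those tools. In the planar Hodge problem, our estimates are global, measure curvature error only in a negative Sobolev norm, allow anisotropy and finite graphs, and have optimal exponents for every $\beta\ge1$.

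**Vector fields determined by their divergence.** Baratchart et al. (2020) decompose divergence-free planar measures into loops to study magnetization recovery. Leonardi & Saracco (2022) prove planar rigidity of divergence-free fields under a one-sided constraint in a fixed direction. We need quantitative rigidity when the direction varies and the weights oscillate at the mesh scale.

## 3 DECODING HODGE DEPTH

### 3.1 CONTINUUM AND GRAPH HODGE MAPS

Let $\Omega\subset\mathbb R^2$ be bounded, connected, and Lipschitz. Potentials are identified up to constants. Let $S$ be a measurable symmetric matrix weight with $K^{-1}I\preceq S\preceq KI$, and put $\langle u,v\rangle_S=\int_\Omega\nabla u^\top S\nabla v$. The Hodge depth $\mathsf Hm\in H^1(\Omega)$ of a field $m$ minimizes $\int_\Omega(\nabla u-m)^\top S(\nabla u-m)$. Equivalently,

$$\langle \mathsf Hm,v\rangle_S=\int_\Omega\nabla v^\top Sm\qquad\text{for all }v\in H^1(\Omega).\tag{1}$$

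The population model of Anonymous (2027) is the scalar case $S=wI$.

On a connected graph with vertices $s_i\in\overline\Omega$, orient each edge $e=(i,j)$ and set

$$x_e=s_j-s_i,\qquad (Bd)_e=d_j-d_i,\qquad (\mathsf Am)_e=\tfrac12\big(m(s_i)+m(s_j)\big)^\top x_e.$$

With $W=\operatorname{diag}(a_e)$ and $L=B^\top WB$, the graph depth and its energy norm are

$$\mathsf H_Gm=L^\dagger B^\top W\mathsf Am,\qquad \|d\|_L^2=\sum_ea_e(Bd)_e^2.\tag{2}$$

A *decoder* receives a depth, the domain or graph, and the weights. It does not receive the normals.

### 3.2 NORMAL FIELDS AND REGULAR GRAPHS

Fix $\beta\ge1$ and $q=\lceil\beta\rceil-1$. The $C^\beta$ norm on $\mathbb R^2$ controls derivatives up to order $q$ and the $(\beta-q)$-Hölder seminorm of those of order $q$. Thus $\beta=1$ means bounded and Lipschitz. Define

$$\mathcal N_\beta(M)=\{(\cos\theta,\sin\theta):\|\theta\|_{C^\beta}\le M\},\qquad \mathcal B=\{m:|m|\le1\text{ a.e. on }\Omega\}.$$

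A smooth normal field belongs to some $\mathcal N_\beta(M)$ whenever it has zero winding around every hole. Folded layers are allowed.

For $0<h\le1$, call the graph *$(h,K)$-regular* if distinct vertices are at least $h/K$ apart, every point of $\Omega$ is within $h$ of a vertex, and

$$|x_e|\le h,\qquad 0<a_e\le K,\qquad \sum_{e\ni i}a_ex_ex_e^\top\succeq K^{-1}h^2I\quad\text{for every }i.\tag{3}$$

The weights need not vary smoothly. The confidence factors in Eq. (63) of Anonymous (2027) change spatial weights by a factor between $0.005$ and $1$, so they preserve regularity with a larger $K$.

### 3.3 TWO CONVEX DECODERS

For scalar weights, an observed depth $\widehat u$, and $t>0$, start from $m^0=0$ and iterate

$$v_t^k=\frac{(1+t)\widehat u-\mathsf Hm^k}{t},\qquad m^{k+1}=\operatorname{clip}\big(m^k+t\nabla v_t^k\big),\tag{4}$$

where $\operatorname{clip}(z)=z/\max(1,|z|)$. Each step costs one Hodge solve.

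To exploit smoothness, choose $M'$ bounding the $C^\beta$ norms of the fields in $\mathcal N_\beta(M)$, and take

$$\widehat m\in\operatorname*{arg\,min}\big\{\|\mathsf Hm-\widehat u\|_S:\ m\in\mathcal B,\ \|m\|_{C^\beta}\le M'\big\}.\tag{5}$$

On a graph, use the objective $\|\mathsf H_Gm-\widehat d\|_L$ and impose $|m|\le1$ only at vertices.

The graph decoder has a finite form. Assign each vertex a vector polynomial $p_i$ of degree at most $q$, use $p_i(s_i)$ in place of $m(s_i)$, and require, for $|\alpha|\le q$,

$$|p_i(s_i)|\le1,\qquad|\partial^\alpha p_i(s_i)|\le M_1,\qquad|\partial^\alpha(p_i-p_j)(s_i)|\le M_1|s_i-s_j|^{\beta-|\alpha|}.$$

This is a second-order cone program. The Taylor polynomials of every $n\in\mathcal N_\beta(M)$ are feasible when $M_1$ is large enough. Whitney's theorem extends any feasible point to a field of $C^\beta$ norm at most $C_\beta M_1$ (Stein, 1970, Chapter VI). These are the only properties our analysis uses.

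## 4 FROM GLOBAL DEPTH BACK TO LOCAL DIRECTIONS

Constants $C,c>0$ depend only on $\Omega,\beta,M,M'$, and $K$, unless indicated otherwise. Error norms are taken over $\Omega$. Appendix A contains the proofs.

### 4.1 EXACT INVERSION AND BIAS REMOVAL

Let $S=wI$. Suppose $d_0$ is smooth near $\overline\Omega$, has connected level sets in $\Omega$, and satisfies $r=|\nabla d_0|>0$ on $\overline\Omega$. Put $n=\nabla d_0/r$ and $u_H=\mathsf Hn$.

We use the following part of Theorem 1 of Anonymous (2027). Among functions $g(d_0)\in H^1(\Omega)$ with $g$ locally absolutely continuous, $\mathcal J(u)=\int w|\nabla u-n|^2$ has a unique minimizer $u_F$, and its profile is strictly increasing. Thus $u_F$ has the true contours and ordering. The geometric bias is $\|u_H-u_F\|_S$.

**Theorem 1** (Hodge depth determines the layers)**.**

*(i) Every $m\in\mathcal B$ satisfies*

$$\int_\Omega wr\,|m-n|^2\le2\langle u_H-\mathsf Hm,d_0\rangle_S.\tag{6}$$

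*Hence $n$ is the only field in $\mathcal B$ with depth $u_H$. If the Hodge depths of two such layer systems are positive multiples of each other, their normals coincide.*

*(ii) There is a function $\varepsilon(t)$, depending on $\Omega,d_0,w$ and tending to zero as $t\downarrow0$, with the following property. If $\|\widehat u-u_H\|_S\le\delta$, then for all $k\ge1$,*

$$\|v_t^k-u_F\|_S\le\varepsilon(t)+\frac1t\left[(1+t)\delta+\Big(\frac1k\int_\Omega w\Big)^{1/2}\right].\tag{7}$$

With $t=\sqrt\delta$ and $k\ge\delta^{-2}$, the error tends to zero with $\delta$, whatever the geometric bias.

### 4.2 SHARP STABILITY IN THE CONTINUUM

Write $\|f\|_{-1}=\sup\{\int_\Omega f\cdot\xi:\|\xi\|_{H^1(\Omega)}\le1\}$.

**Theorem 2** (Inversion loses one derivative)**.** *Let $S$ be $K$-Lipschitz on $\mathbb R^2$ with $K^{-1}I\preceq S\preceq KI$, and let $n\in\mathcal N_\beta(M)$. Every $m\in\mathcal B$ satisfies*

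$$\|m-n\|_{-1}\le C\|\mathsf Hm-\mathsf Hn\|_S.\tag{8}$$

*If $\|\widehat u-\mathsf Hn\|_S\le\delta\le1$, decoder (5) satisfies*

$$\|\widehat m-n\|_{2}\le C\delta^{\beta/(\beta+1)},\qquad\|\widehat m-n\|_\infty\le C\delta^{\beta/(\beta+3/2)}.\tag{9}$$

*For each Lipschitz scalar weight, every decoder has worst-case errors over such $n$ and $\widehat u$ of at least $c$ times these powers of $\delta$.*

The competitor in (8) need not be smooth or close to $n$. Exact inversion therefore extends to anisotropic weights, although the integrand $r\,n^\top S(n-m)$ in the calibration argument no longer has a sign.

### 4.3 OPTIMAL INVERSION ON FINITE GRAPHS

**Theorem 3** (Recovery with rough edge weights)**.** *On every $(h,K)$-regular graph, if $n\in\mathcal N_\beta(M)$ and $\|\widehat d-\mathsf H_Gn\|_L\le\delta$, the graph decoder satisfies*

$$\|\widehat m-n\|_\infty\le C\big(\delta^{\beta/(\beta+2)}+h^{\beta/2}\big).\tag{10}$$

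*Conversely, let $\Omega=\{|x|+|y|<4\}$ and fix $P\ge1$. For every $h=\sqrt2/N$ with integer $N\ge2$, and every $\delta\in[h^P,1]$, there is an $(h,2)$-regular square grid with weights in $[1/2,2]$ on which every decoder has worst-case error at least*

$$c_P\big(\delta^{\beta/(\beta+2)}+h^{\beta/2}\big).$$

If $\widehat d$ is computed from estimated normals $\widehat n$, then $\delta$ measures only the gradient component of $\mathsf A(\widehat n-n)$. The estimates need not be smooth, and the weights may depend on them.

Compared with (9), rough weights cost a further half derivative and impose a resolution scale $\sqrt h$. The lower-bound construction explains this scale. It hides a circulation in an ellipse of length one and width $\epsilon$. Bounded weights can absorb the circulation except in a central strip of width $\epsilon^2$, and this strip falls below the mesh when $\epsilon\lesssim\sqrt h$.

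**Supporting results.** The appendix gives a chord-length bound for curves that follow the layers (Lemma 6) and an interpolation lemma (Lemma 7). Corollary 8 converts (10) into a uniform contour guarantee: every recovered contour stays in a band of true depth whose width has the same order.

## 5 ANALYTICAL EXAMPLES

**(a) Reversed order with a small residual.** The distortion undone by Theorem 1 can be complete, and the integration residual need not reveal it.

**Proposition 4** (Order reversal)**.** *On a square with $w=1$, there are smooth depths $d_k$ with connected level sets and no critical points such that $d_k\to x$ uniformly, their Hodge depths converge to $-x$ in $H^1$, and their residuals $\mathcal J(u_H)$ tend to zero.*

**(b) Distinct layers with identical depths.** The proof of (6) allows winding fields and any dimension. With anisotropic weights, neither restriction in Theorem 2 can be dropped.

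**Proposition 5** (Failure of inversion)**.** *On a planar annulus, there are a smooth uniformly positive definite weight and two smooth depths without critical points whose normals differ everywhere but have the same Hodge depth. The same holds on a solid torus in $\mathbb R^3$, with both normal fields in one open hemisphere.*

## 6 DISCUSSION AND CONCLUSION

Hodge depth can display the wrong layers while retaining enough information to recover the right ones. An exported depth and its weights suffice to reconstruct the normals, and hence the discarded residual field. The same fact limits how much integration can denoise. By the proof of Theorem 3, two fields in $\mathcal N_\beta(M)$ at uniform distance $a\ge Ch^{\beta/2}$ have graph depths at least $ca^{1+2/\beta}$ apart.

These are deterministic results about the information in the coordinate. We report no experiments and do not claim that decoding outperforms direct use of the normals when they are available. The graph lower bound is a worst case over weights, and the constants may be large for strongly folded tissue. We have not determined whether the ranks of Hodge depth alone identify the layers.

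# A PROOFS AND SUPPORTING RESULTS

Fix a closed disc $D$ containing the unit neighborhood of the convex hull of $\Omega$. Write $z^\perp=(-z_2,z_1)$, $T=n^\perp$, and $\nabla^\perp\psi=(-\psi_y,\psi_x)$.

## A.1 CURVES, STREAM FUNCTIONS, AND INTERPOLATION

The first lemma uses the classical construction of a planar first integral by following orbits across a square, as in Smale (1959).

**Lemma 6** (Chord-length bound)**.** *Let $n\in\mathcal N_\beta(M)$ and $\kappa>0$. Every unit-speed $C^1$ curve $\gamma$ in $D$ with $\dot\gamma\cdot T(\gamma)\ge\kappa$ satisfies*

$$|t-t'|\le C_\kappa|\gamma(t)-\gamma(t')|.$$

*In particular, it has bounded length and spends time at most $2C_\kappa\epsilon$ in any disc of radius $\epsilon$.*

**Proof.** By Arzelà–Ascoli, finitely many $\vartheta\in C_c^\infty(\mathbb R^2)$ approximate all admissible angles to within $\kappa/2$ on $D$. Choose one for $n$, and put $V=(\cos\vartheta,\sin\vartheta)$. Then $V=(1,0)$ outside some square $(-R,R)^2$.

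No half-orbit of $V$ stays in the closed square. Otherwise Poincaré–Bendixson would give a zero or a periodic orbit, and a periodic orbit encloses a zero. Orbits can enter only through the left side and leave only through the right side. Hence every orbit crosses $\{x=-R\}$ exactly once, and the flow from this line is a diffeomorphism onto the plane.

Let $\phi(z)$ be the ordinate at which the orbit of $z$ crosses the line. Then $\nabla\phi=\mu V^\perp$ with $\mu$ smooth and positive. Since $\dot\gamma\cdot V^\perp\ge\kappa/2$, we have $(\phi\circ\gamma)'\ge(\kappa/2)\min_D\mu$. Also $\phi$ is Lipschitz on $D$. Taking the worst constant over the finite family proves the claim. □

We apply the lemma through the following identity. Suppose $S$ is positive definite and $\nabla^\perp\psi=Sf+R$. Set $b=ST/|ST|$. Since $b\cdot\nabla\psi=\det(b,\nabla^\perp\psi)$ and $\det(T,f)=-n\cdot f$,

$$b\cdot\nabla\psi=-\frac{\det S}{|ST|}\,n\cdot f+\det(b,R),\qquad b\cdot T\ge\frac{\lambda_{\min}(S)}{\lambda_{\max}(S)}.\tag{11}$$

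If $f=m-n$ and $|m|\le1$, the first term on the right of the identity is nonnegative, however anisotropic $S$ is.

**Lemma 7** (Interpolation)**.** *Suppose $\|f\|_{C^\beta}\le C$ and $a=\|f\|_\infty>0$. Then $\|f\|_{H^1}\le C\|f\|_2^{1-1/\beta}$, and $f|_{\overline\Omega}$ has Lipschitz constant at most $Ca^{1-1/\beta}$. For each $\eta>0$, there are a unit vector $\nu$ and a disc $U\subset\Omega$ of radius $c_\eta a^{1/\beta}$ on which $|f-a\nu|\le\eta a$.*

**Proof.** For $z\in\overline\Omega$ and small $t$, the set $\Omega\cap B(z,t)$ contains a disc of radius $ct$. Taylor's theorem and equivalence of norms on polynomials give

$$|\nabla f(z)|\le Ct^{-3}\int_{\Omega\cap B(z,t)}|f|+Ct^{\beta-1}.$$

For $\beta=1$ this is immediate almost everywhere. Thus $\|\nabla f\|_p\le C(t^{-1}\|f\|_p+t^{\beta-1})$ for $p=2,\infty$. Take $t=c\|f\|_p^{1/\beta}$, and use that intrinsic and Euclidean distances are comparable in $\Omega$. For the last assertion, choose $U$ within distance a small multiple of $a^{1/\beta}$ of a maximum point of $|f|$. □

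**Corollary 8** (Uniform contour recovery)**.** *Suppose $n\in\mathcal N_\beta(M)$ equals $\nabla d_0/|\nabla d_0|$ on $\Omega$, and $|\nabla d_0|\le r_+$. Let $\widehat m$ be continuous with $\|\widehat m-n\|_\infty\le a\le1/2$. Then $d_0$ increases along $\widehat m$. No curve in $\Omega$ orthogonal to $\widehat m$ is closed, and $d_0$ varies by at most $Cr_+a$ on each such curve.*

**Proof.** We have $n\cdot\widehat m\ge1/2$. The unit tangent of such a curve satisfies $|n\cdot\dot\gamma|\le a$, so $T\cdot\dot\gamma\ge1/2$ for one orientation. Apply Lemma 6 and integrate $|(d_0\circ\gamma)'|\le r_+a$. □

## A.2 PROOF OF THEOREM 1

**Uniqueness.** For $|m|\le1$, we have $|m-n|^2\le2n\cdot(n-m)$. Multiply by $wr$ and apply (1) with $v=d_0$ to obtain (6).

Suppose a second layer system has depth $u_H'=\lambda u_H$ with $\lambda>0$. Then $\lambda\int wr=\langle u_H',d_0\rangle_S\le\int wr$, so $\lambda\le1$. Exchanging the systems gives $\lambda=1$, and (6) applies.

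**Iteration and noise.** The set $\mathcal C=\mathsf H\mathcal B$ is convex and weakly compact. Let $\Pi$ be the metric projection onto it, and define

$$v_t(u)=t^{-1}(I-\Pi)\big((1+t)u\big).$$

The map $I-\Pi$ is nonexpansive, so $\|v_t(\widehat u)-v_t(u_H)\|_S\le(1+t)\delta/t$.

Iteration (4) is projected gradient descent in $L^2(w)$ for $\Phi(m)=\frac12\|(1+t)\widehat u-\mathsf Hm\|_S^2$, whose gradient is $1$-Lipschitz. Let $m^*$ minimize $\Phi$ over $\mathcal B$. The projection inequality and the standard descent bound (Beck & Teboulle, 2009, Theorem 3.1, whose proof holds in Hilbert space) give

$$\tfrac12\|\mathsf Hm^k-\mathsf Hm^*\|_S^2\le\Phi(m^k)-\Phi(m^*)\le\frac{\|m^0-m^*\|_{L^2(w)}^2}{2k}\le\frac{\int w}{2k}.$$

This gives the last term of (7). It remains to prove that $v_t:=v_t(u_H)$ tends to $u_F$.

**Removal of bias.** Define the convex, continuous, nonnegative functional

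$$\mathcal E(v)=\int_\Omega w\big(|\nabla v|-n\cdot\nabla v\big).$$

The maximum of $\langle\cdot,v\rangle_S$ over $\mathcal C$ is $\int w|\nabla v|$. For $v=v_t$ it is attained at $p=\Pi((1+t)u_H)$. For $v=u_F$ it is attained at $u_H$, because $\nabla u_F$ is a positive multiple of $n$. Since $t(v_t-u_H)=u_H-p$,

$$t\langle v_t-u_H,v_t-u_F\rangle_S=-\mathcal E(v_t)-\langle u_H-p,u_F\rangle_S\le-\mathcal E(v_t).$$

Rearranging gives

$$\|v_t-u_F\|_S^2+t^{-1}\mathcal E(v_t)\le\langle u_H-u_F,v_t-u_F\rangle_S.\tag{12}$$

Hence $v_t$ is bounded and $\mathcal E(v_t)\to0$.

Every weak limit $v$ satisfies $\mathcal E(v)=0$, so its gradient is parallel to $n$. In local foliation coordinates, $v$ is an absolutely continuous function of $d_0$. These local functions agree because the level sets are connected. Thus $v$ lies in the linear space over which $u_F$ minimizes $\mathcal J$.

Finally, $\mathcal J(v)=\mathcal J(u_H)+\|v-u_H\|_S^2$, so $u_H-u_F$ is orthogonal to that space. The right side of (12) therefore tends to zero. □

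## A.3 UPPER BOUNDS IN THEOREM 2

Put $f=m-n$, $g=\mathsf Hf$, and $\Delta=\|g\|_S$. Extend $f$ and $\nabla g$ by zero outside $\Omega$. By (1), $S(f-\nabla g)$ is divergence-free on the whole plane. It therefore equals $\nabla^\perp\psi$ for some $\psi\in H^1(\mathbb R^2)$ vanishing outside the convex hull of $\Omega$.

**The stream function.** By (11), $b\cdot\nabla\psi\ge-F$, where $F=K|\nabla g|$ and $\|F\|_2\le C\Delta$. Let $X_t$ be the flow of the Lipschitz field $b$. For $z\in D$, let $I_z$ be the maximal time interval containing zero on which its orbit stays in $D$. Lemma 6 gives $|I_z|\le C$, and $\psi$ vanishes near both endpoints of this orbit segment.

Integrating from the first endpoint bounds $\psi(z)$ below. Integrating to the second bounds it above. Hence

$$|\psi(z)|\le\int_{I_z}F(X_tz)\,dt\qquad\text{for almost every }z\in D.\tag{13}$$

The integration is justified by approximating $\psi$ in $H^1$, since the Jacobian of $X_t$ is bounded above and below for bounded times. The same Jacobian bound gives $\|\psi\|_{L^2(D)}\le C\Delta$.

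For $\xi\in H^1(\mathbb R^2;\mathbb R^2)$, integration by parts yields

$$\Big|\int_\Omega\xi^\top Sf\Big|\le C\Delta\|\xi\|_2+\int_D|\psi|\,|\operatorname{curl}\xi|.\tag{14}$$

Multiplication by $S^{-1}$ and extension from $\Omega$ are bounded on $H^1$, so (8) follows.

**The decoder.** Now take $m=\widehat m$. Feasibility of $n$ gives $\Delta\le2\delta$. By (8) and Lemma 7,

$$\|f\|_2^2\le\|f\|_{-1}\|f\|_{H^1}\le C\delta\|f\|_2^{1-1/\beta},$$

which proves the first bound in (9).

For the second, suppose $a=\|f\|_\infty>0$. Lemma 7 gives a disc $U$ of radius $\epsilon=ca^{1/\beta}$ on which $\nu^\top Sf\ge ca$. Let $\tau(z)$ be the time that the orbit segment through $z$ spends in $U$. Lemma 6 gives $\tau\le C\epsilon$, and the Jacobian bound gives $\int_D\tau\le C\epsilon^2$. Changing variables in (13),

$$\int_U|\psi|\le C\int_DF\tau\le C\delta\epsilon^{3/2}.$$

Apply (14) with $\xi$ equal to $\nu$ times a nonnegative bump on $U$ of height one and gradient $O(1/\epsilon)$. We obtain $a\epsilon^2\le C\delta\epsilon^{1/2}$, that is, $a^{1+3/(2\beta)}\le C\delta$. □

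## A.4 UPPER BOUND IN THEOREM 3

Put $f=\widehat m-n$ on $\overline\Omega$ and $g=\mathsf H_Gf$, so $\|g\|_L\le2\delta$. Suppose $a=\|f\|_\infty>0$, and write $\Lambda=a^{1-1/\beta}$. Then $a\le C\Lambda$. By Lemma 7, $f$ extends to a $C\Lambda$-Lipschitz field on $\mathbb R^2$ with $|f|\le a$. The function $n\cdot f$ is also $C\Lambda$-Lipschitz, and it is nonpositive at every vertex.

**Smoothing the discarded current.** The current $j=W(\mathsf Af-Bg)$ satisfies $B^\top j=0$. For a scale $\rho\in[h,1]$, define

$$k(z)=\rho^{-2}\exp\!\big(-\sqrt{1+|z|^2/\rho^2}\big),\qquad k_e(z)=\int_0^1k(z-s_i-tx_e)\,dt,$$

where $s_i$ is the tail of $e$. Set

$$J=\sum_ej_ex_ek_e,\qquad S_\rho=\sum_ea_ex_ex_e^\top k_e,\qquad\sigma(z)=h^2\sum_ik(z-s_i).$$

The divergence of $x_ek_e$ is the difference of the kernels centered at the two endpoints of $e$. Hence $B^\top j=0$ gives $\operatorname{div}J=0$, and $J=\nabla^\perp\psi$ for a smooth $\psi$ on the plane.

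The kernel changes by at most a fixed factor over distances $\rho$. Regularity also bounds the vertex degrees. Together with (3) and separation of the vertices, these facts give, at every $z\in\mathbb R^2$,

$$c\sigma I\preceq S_\rho\preceq C\sigma I,\qquad0<\sigma\le C,\qquad h^2\sum_ik(z-s_i)|z-s_i|\le C\rho.\tag{15}$$

On $\Omega$, the covering condition gives $\sigma(z)\ge c\int_\Omega k(z-z')\,dz'\ge c$. The exponential tail of $k$ is what keeps $S_\rho$ well conditioned outside the tissue and inside its holes.

Expanding $j$ and using (15),

$$J=S_\rho f+R,\qquad|R|\le C\Lambda\rho+F,\qquad F=h\sum_ea_e|(Bg)_e|k_e.\tag{16}$$

Moreover, $(n\cdot f)_+(z)\le C\Lambda|z-s_i|$ for every $i$. Averaging over $i$ gives

$$\sigma\,(n\cdot f)_+\le C\Lambda\rho.\tag{17}$$

**Error along a curve.** Let $\gamma$ have bounded length, and length at most $C\epsilon$ in each disc of radius $\epsilon$. Summing over annuli of width $\rho$ gives $\int_\gamma k_e\le C/\rho$. By Cauchy–Schwarz and (15), $F^2\le C\sum_ea_e(Bg)_e^2k_e$. Thus $\int_\gamma F^2\le C\delta^2/\rho$, and

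$$\int_\gamma(\Lambda\rho+F)\le CQ,\qquad Q:=\Lambda\rho+\delta\rho^{-1/2}.\tag{18}$$

**Upper bound on the stream function.** Every point of $\partial D$ is at distance at least one from all vertices. The last bound in (15) therefore gives $\sigma\le C\rho$ there. By (16), $|J|\le C\Lambda\rho+F$ on $\partial D$. Normalize $\psi$ to vanish at one point of this circle. Applying (18) to the circle gives $|\psi|\le CQ$ on $\partial D$.

Let $b=S_\rho T/|S_\rho T|$, a locally Lipschitz unit field. Equations (11) and (15)–(17) give

$$b\cdot T\ge c,\qquad b\cdot\nabla\psi\ge-C\Lambda\rho-F.$$

By Lemma 6, the orbit through any point of $D$ reaches $\partial D$ in both directions and satisfies the hypotheses of (18). The constants do not depend on derivatives of $S_\rho$. Integrating in both directions gives

$$\sup_D|\psi|\le CQ.\tag{19}$$

**Choice of scale.** Since $cI\preceq S_\rho\preceq CI$ on $\Omega$, Lemma 7 gives a disc of radius $ca^{1/\beta}$ on which $\nu^\top S_\rho f\ge ca$. The integral of $\nu\cdot J$ along the diameter perpendicular to $\nu$ is an increment of $\psi$. Equations (16), (18), and (19) imply

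$$a^{1+1/\beta}\le C_0\big(a^{1-1/\beta}\rho+\delta\rho^{-1/2}\big)\qquad\text{for all }\rho\in[h,1].\tag{20}$$

Put $\rho_*=c_1a^{2/\beta}$, where $c_1\le1/(2C_0)$ is small enough that $\rho_*\le1$. If $\rho_*<h$, then $a\le Ch^{\beta/2}$. Otherwise use $\rho=\rho_*$ in (20) and absorb the first term. This gives $a^{1+2/\beta}\le C\delta$ and proves (10). □

## A.5 LOWER BOUNDS IN THEOREMS 2 AND 3

If two admissible fields have depths within $\delta$, one observation is consistent with both. Every decoder then errs by at least half their distance on one of them.

Fix an integer $p\ge\lceil\beta\rceil+2$. For $0<\epsilon\le1$, define

$$E=(1-x^2/\epsilon^2-y^2)_+,\qquad\psi=c_0\epsilon^{\beta+1}E^p,\qquad n_\pm=\Big(\sqrt{1-\psi_x^2/4},\ \pm\psi_x/2\Big).\tag{21}$$

Derivatives of $\psi_x$ of order $i\le\lceil\beta\rceil$ are bounded by $Cc_0\epsilon^{\beta-i}$. Hence $n_\pm\in\mathcal N_\beta(M)$ for small $c_0$, uniformly in $\epsilon$. Their difference is $f=(0,\psi_x)$, with $\|f\|_\infty\asymp c_0\epsilon^\beta$.

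**Continuum.** After a translation and dilation, which only changes constants, assume $[-2,2]^2\subset\Omega$. The field $w^{-1}\nabla^\perp(w\psi)$ has zero Hodge depth, and

$$|wf-\nabla^\perp(w\psi)|=\big|\big((w\psi)_y,\,-w_x\psi\big)\big|\le Cc_0\epsilon^{\beta+1}.$$

This difference is supported on area $O(\epsilon)$. Thus $\|\mathsf Hf\|_S\le\epsilon^{\beta+3/2}$ for small $c_0$. Taking $\epsilon=\delta^{1/(\beta+3/2)}$ proves the uniform lower bound.

For the $L^2$ bound, replace $\psi$ by the sum of its translates by $(2i\epsilon,0)$ with $|i|\le1/(2\epsilon)$. Their supports have disjoint interiors, so the derivative bounds persist. Now $\|f\|_2\asymp c_0\epsilon^\beta$ and $\|\mathsf Hf\|_S\le\epsilon^{\beta+1}$. Take $\epsilon=\delta^{1/(\beta+1)}$. This completes Theorem 2.

**The grid and a hidden current.** Let $\ell=1/N$. Take the vertices $\ell(i,i')\in\overline\Omega$ with $i+i'$ even, and the upward edges $x_e=(\pm\ell,\ell)$. Every vertex has two orthogonal edges. The grid is therefore $(h,2)$-regular for all weights in $[1/2,2]$. Choose $p\ge2P+1$ as well, and set

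$$\epsilon=\max\big\{\delta^{1/(\beta+2)},\sqrt{\ell/8}\big\}.$$

Each edge is a diagonal of an axis-parallel cell of side $\ell$. Let $z_e^-$ and $z_e^+$ be the left and right endpoints of the other diagonal. Define

$$j_e=\psi(z_e^+)-\psi(z_e^-),\qquad\omega_e=(\mathsf Af)_e.$$

At an interior vertex $s$, both the incoming and outgoing currents sum to $\psi(s+(\ell,0))-\psi(s-(\ell,0))$. All currents at boundary vertices vanish. Thus $B^\top j=0$. Since Hodge projection is nonexpansive, every choice of weights satisfies

$$\|\mathsf H_Gf\|_L^2\le\sum_ea_e(\omega_e-j_e/a_e)^2.\tag{22}$$

**Choice of weights.** Let $x_c$ and $E_c$ be the values of $x$ and $E$ at a cell's center. Call the cell *good* if

$$|x_c|\ge4\epsilon^2\qquad\text{and}\qquad E_c\ge C_1\ell/\epsilon.$$

The function $E$ is $(2/\epsilon)$-Lipschitz. For sufficiently large $C_1=C_1(p)$, we therefore have $E^{p-1}/E_c^{p-1}\in[0.9,1.1]$ throughout every good cell. Also,

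$$\nabla\psi=-\Gamma E^{p-1}(x,\epsilon^2y),\qquad\Gamma=2pc_0\epsilon^{\beta-1}.$$

The coordinate $x$ does not change sign within a cell. Its mean is $x_c$ on either diagonal and on the endpoints of either diagonal. On a good cell, $|\epsilon^2y|\le|x_c|/4$. With $Z=-\ell\Gamma E_c^{p-1}x_c$, it follows that

$$\omega_e/Z\in[0.9,1.1],\qquad j_e/Z\in[0.625,1.375].$$

Set $a_e=j_e/\omega_e\in[1/2,2]$ on good cells and $a_e=1$ elsewhere. Good cells contribute nothing to (22). Each other cell contributes at most $C\ell^2\sup|\nabla\psi|^2$, with the supremum taken over that cell.

**The remaining cells.** If $E_c<C_1\ell/\epsilon$, then $|\nabla\psi|\le Cc_0(\ell/\epsilon)^{p-1}\le Cc_0\ell^{(p-1)/2}$. There are $O(\ell^{-2})$ cells in all, so these contribute at most

$$Cc_0^2\ell^{p-1}\le Cc_0^2h^{2P}\le Cc_0^2\delta^2.$$

All other non-good cells meet the ellipse and have $|x_c|<4\epsilon^2$. Since $|x_c|\ge\ell/2$, they exist only if $\epsilon^2>\ell/8$, in which case $\epsilon^{\beta+2}=\delta$. There are $O(\epsilon^2/\ell^2)$ of them. On each, $|x|\le8\epsilon^2$ and $|\nabla\psi|\le Cc_0\epsilon^{\beta+1}$. Their total contribution is at most $Cc_0^2\epsilon^{2\beta+4}=Cc_0^2\delta^2$.

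For small $c_0$, we conclude that $\|\mathsf H_Gf\|_L\le\delta$, while

$$\|f\|_\infty\ge c_P\epsilon^\beta\ge c_P'\big(\delta^{\beta/(\beta+2)}+h^{\beta/2}\big).$$

This completes Theorem 3. □

## A.6 PROOFS OF THE ANALYTICAL EXAMPLES

**Proof of Proposition 4.** Take a square of unit area. Choose finitely many disjoint closed discs in its interior, each of radius at most $1/k$, covering all but area $1/k$. In each disc, rotate every concentric circle by an angle depending smoothly on its radius. Let this angle be $\pi$ on an inner disc containing a fraction $1-1/k$ of the area, and zero near the rim.

These rotations define a diffeomorphism $\Phi_k$ of the square. The function $d_k=x\circ\Phi_k$ has connected level sets and no critical points, and $|d_k-x|\le2/k$. Its unit normal $n_k$ equals $(-1,0)$ outside area $2/k$. Orthogonality of Hodge projection gives

$$\|\nabla(\mathsf Hn_k+x)\|_2^2+\|n_k-\nabla\mathsf Hn_k\|_2^2=\|n_k+(1,0)\|_2^2\le8/k.$$

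Both terms on the left tend to zero. □

**Proof of Proposition 5.** Let $\varphi$ be the polar angle. Put $\zeta=|s|-1$ in the plane, or let $\zeta$ be the third coordinate in $\mathbb R^3$. Near the unit circle, define

$$d_\pm=(2\pm\cos\varphi)\zeta-7\sin\varphi\mp\sin2\varphi.$$

Since $\partial_\zeta d_\pm>0$, neither function has a critical point. In $\mathbb R^3$, both normals lie in the open upper hemisphere. On the circle, direct calculation gives

$$\frac{\partial_\varphi d_\pm}{\partial_\zeta d_\pm}=\pm1-4\cos\varphi.$$

Let $J$ be the unit azimuthal field and $f=n_+-n_-$. On the circle, $J\cdot n_\pm$ is the increasing function $\kappa\mapsto\kappa/\sqrt{1+\kappa^2}$ of this ratio. Thus $J\cdot f>0$ on the circle, and hence on the closure of a thin rotationally symmetric neighborhood $\Omega$. Set

$$S=\frac{JJ^\top}{J\cdot f}+I-\frac{ff^\top}{|f|^2}.$$

This matrix is smooth and positive definite on $\overline\Omega$, and $Sf=J$. The field $J$ is divergence-free and tangent to $\partial\Omega$. Equation (1) therefore gives $\mathsf Hn_+=\mathsf Hn_-$. □
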